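# Alternation and Depth Exponents for Two-variable Logic on Words and Trees with One Label per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each node carries exactly one label, two-variable logic with only the ancestor relation has models of polynomial depth. Benaim, Benedikt, Lenhardt and Worrell derive this from a quadratic bound, going back to Weis, on how often a formula changes its truth value along equally labelled nodes of a path. We determine how far these two bounds can be improved. Let $\alpha=1.5034\ldots$ be the reciprocal of the positive solution of $6^s=2^s+1/(2^s-1)$. For formulas of size $n$, with $\leftrightarrow$ among the connectives and an unrestricted alphabet, the worst-case number of changes is $\Theta(n^\alpha)$ and the worst-case depth of a shallowest model is $\Theta(n^{1+\alpha})$. This holds on both finite words and finite trees. With only $\neg,\wedge,\vee$ the upper bounds remain, and we prove lower bounds with $1.35$ in place of $\alpha$. Over a fixed alphabet, words and trees separate: both quantities are $O(n^{1+\varepsilon})$ on words, but reach $\Omega((n/\log n)^\alpha)$ on four-letter trees. Finally, if one-variable subformulas can be shared and the alphabet is part of the input, the restriction to one label per node no longer lowers the complexity of satisfiability.

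## 1 Introduction

The complexity of two-variable logic $\mathrm{FO}^2$ with only an order relation depends on how labels are encoded. If a node may satisfy any set of predicates, satisfiability is NEXPTIME-complete on words [EVW02] and EXPSPACE-complete on finite trees [BBLW13, CKM13]. Under the *unary alphabet restriction* (UAR), each node has exactly one letter. The problem is then NP-complete on words [Wei11] and NEXPTIME-complete on trees [BBLW13, CKM13].

Both drops rest on a *polynomial alternation bound*. Among the $a$-labelled nodes of a path, those satisfying a formula of size $n$ form at most $n^2$ intervals [BBLW13, Lemma 3]. It follows that satisfiable sentences have models of polynomial depth [BBLW13, Lemma 4]. The best explicit bound we know is $6kn^3$ for $k$ letters [CKM13, Lemma 8], which is $O(n^4)$ in general.

We ask three questions about these bounds:

- What are the true exponents?
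- Do they change when the alphabet is fixed?
- Do the bounds survive when a subformula can be named and reused?

With $\leftrightarrow$ as a connective and no bound on the alphabet, the exponents are exactly $\alpha=1.5034\ldots$ for alternation and $1+\alpha$ for depth. The lower bound is a recursive construction in which one occurrence of a subformula serves to select witnesses both above and below the current node. The upper bound is an inequality about walks in the Boolean cube, which shows that this construction is optimal up to a constant factor.

The earlier bounds are proved for formulas built with $\neg,\wedge,\vee$. Our upper bounds apply to those formulas and improve the earlier ones. For that syntax we only place the alternation exponent between $1.35$ and $\alpha$.

Over a fixed alphabet, words have nearly linear models, whereas four letters suffice to keep the exponent $\alpha$ on trees. With shared subformulas and an unrestricted alphabet, the polynomial bounds fail altogether.

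**Related work.** The quadratic alternation bound for words is Lemma 2.1.10 of Weis [Wei11]. It was extended to trees in [BBLW13] and [CKM13], which were later merged into [BBC+16]. For a fixed alphabet, Weis and Immerman [WI09] bound the length of a shortest word model by a polynomial in the quantifier depth, whose degree grows with the alphabet. We know of no earlier superlinear lower bound on alternation.

Several of our tools come from these papers. Lemma 1 restates Weis's observation that a quantifier acts through two thresholds for each valuation of its subformulas. Lemma 4 is a one-node form of the promotion argument of [BBLW13]. Marking first and last occurrences of letters is the idea behind the rankers of [STV01, WI09]. Binary counters are used as in [EVW02], and Lemma 2 is a standard count of light subtrees.

**Organization.** Section 2 fixes notation. Section 3 treats unrestricted alphabets, Section 4 fixed alphabets, and Section 5 shared subformulas. Section 6 concludes. The proofs of three lemmas are completed in the appendix.

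## 2 Logics and Models

Trees are finite and unranked, and satisfy the UAR unless we say otherwise. A *word* is a tree with one branch. *Depth* is the number of nodes on a longest root-to-leaf path.

We use the logic $\mathrm{FO}^2[V_{ancOf}]$ of [BBLW13]. It has variables $x,y$, letters as unary predicates, equality, and the strict ancestor relation, which we write $x<y$. The connectives are $\neg,\wedge,\vee,\to,\leftrightarrow$, and $\forall$ abbreviates $\neg\exists\neg$. A *De Morgan formula* uses only the connectives $\neg,\wedge,\vee$. The *size* $|\varphi|$ is the number of nodes of the syntax tree.

A *change* in a sequence is a pair of consecutive unequal entries. A formula $\psi(x)$ has $B$ *alternations* on a tree if, for some path and some letter $a$, its truth values at the $a$-labelled nodes of the path have $B$ changes. The corresponding number of $a$-intervals in [BBLW13] lies between $B/2$ and $B/2+1$.

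A formula is *basic* if it is a letter atom or begins with a quantifier. It then has at most one free variable and defines a set of nodes. The *$\varphi$-type* of a node is its letter together with the set of basic subformulas of $\varphi$ that hold there.

Let $\psi=\exists y\,\beta$; the case of $\exists x$ is symmetric. Then $\beta$ is a Boolean combination of order and equality atoms and of occurrences of basic formulas $\varphi_1,\dots,\varphi_r$, the *constituents* of $\psi$. The *vector* of a node lists the truth values of all constituents at that node, whichever variable they use. The truth of $\beta(v,v')$ depends only on the two vectors and on whether $v'$ is equal to, above, below or incomparable with $v$.

**Lemma 1.** *Let $v_1<v_2<v_3$ have the same vector. If $\psi=\exists y\,\beta$ holds at $v_2$, then it holds at $v_1$ or at $v_3$.*

*Proof.* Take a witness for $v_2$. If it is $v_2$ itself, then $v_1$ is its own witness. If it is below $v_2$, it serves $v_1$. If it is above $v_2$ or incomparable with $v_2$, it is related to $v_3$ in the same way and serves $v_3$. ∎

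Call one largest constituent of $\psi$ *heavy* and the others *light*. Let $\mathrm{lt}(\psi)$ be $|\psi|$ minus the size of the heavy constituent, if there is one. Thus $\mathrm{lt}(\psi)\ge 1+\sum_{\varphi_u\text{ light}}|\varphi_u|$.

**Lemma 2.** *Let $\psi$ range over the occurrences of quantified subformulas in a formula of size $n$. The $t$-th largest of the numbers $\mathrm{lt}(\psi)$ is at most $2n/t$.*

*Proof.* Fix $m\ge1$. For basic $\psi$, let $c(\psi)$ count the quantified occurrences $\chi$ within $\psi$ that have $\mathrm{lt}(\chi)\ge m$. It is zero if $|\psi|<m$. Otherwise $c(\psi)\le 2|\psi|/m-1$, by induction:

- If no constituent has size at least $m$, then $c(\psi)\le1$.
- If two or more do, one of their terms $-1$ pays for $\psi$.
- If exactly one does, it is heavy, and $\psi$ adds at most $\mathrm{lt}(\psi)/m$ to its count.

So at most $2n/m$ occurrences have $\mathrm{lt}(\chi)\ge m$. ∎

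Throughout, $s$ is the positive solution of

$$6^s=2^s+\frac1{2^s-1},\tag{1}$$

and $\alpha=1/s$. The function $6^s-2^s-1/(2^s-1)$ is increasing for $s>0$. It is negative at $0.665$ and positive at $0.666$, so $0.665<s<0.666$.

## 3 Alternation and depth over unrestricted alphabets

**Upper bounds.** We first lower the known exponents.

**Theorem 1.**

1. *A formula $\psi(x)$ of size $n$ has at most $(5n)^\alpha$ alternations on any UAR tree.*
2. *If a sentence of size $n$ holds in a UAR tree with $k$ letters, it holds in one of depth $O(kn^\alpha)$ over the same letters. If the first tree is a word, so is the second.*

The main step is the following inequality, proved in Appendix A.

**Lemma 3.** *Let $\sigma_1,\dots,\sigma_L\in\{0,1\}^r$ and $e_1,\dots,e_L\in\{0,1\}$. Suppose there are no $p<p'<p''$ with $\sigma_p=\sigma_{p'}=\sigma_{p''}$ and $(e_p,e_{p'},e_{p''})=(0,1,0)$. Suppose also that coordinate $u$ of the $\sigma_p$ has at most $b_u$ changes, where $b_u\ge1$ is real. Then the number $B$ of changes of $e$ satisfies*

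$$B^s\le 5+\sum_{u=1}^r b_u^s .$$

To pass from alternation to depth, we delete nodes whose types repeat.

**Lemma 4.** *Suppose a tree satisfies the sentence $\varphi$ and realizes at most $T$ different $\varphi$-types on each path. Then deleting some non-root nodes, and keeping the ancestor relation among the others, gives a model of $\varphi$ of depth at most $2T$.*

*Proof.* Suppose $v'<v<v''$ have the same type, and delete $v$. We show by induction on basic subformulas that the remaining nodes keep their types. A witness in the new tree is also a witness in the old one. Conversely, suppose that $v$ was a witness for a node $u\neq v$. If $v<u$, use $v'$ instead. Otherwise use $v''$, which is below $u$ if $v$ is, and is incomparable with $u$ if $v$ is. Repeat until each type occurs at most twice on each path. ∎

*Proof of Theorem 1.* Fix a path and a letter $a$, and consider only the $a$-nodes of the path.

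We prove part 1 for basic formulas by induction. Letter atoms never change. For a quantified formula $\psi$, Lemma 1 lets us apply Lemma 3 to the sequence of vectors, with $b_u=(5|\varphi_u|)^\alpha$. This gives

$$B^s\le5+5\sum_u|\varphi_u|\le5|\psi|.$$

A Boolean combination changes only where one of its basic formulas does. Since $\alpha>1$, part 1 follows for all formulas.

For part 2, charge each change of $\varphi$-type to a quantified subformula $\psi$ that changes at that step while none of its constituents does. The two nodes of the step have the same vector for $\psi$. By Lemma 1, the values of $\psi$ at nodes with a given vector form a sequence in $1^*0^*1^*$. So $\psi$ is charged at most twice per vector.

The heavy constituent takes at most two values. By part 1, the number of vectors is therefore at most

$$2\Big(1+\sum_{\varphi_u\text{ light}}(5|\varphi_u|)^\alpha\Big)\le 2\,(5\,\mathrm{lt}(\psi))^\alpha .$$

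By Lemma 2 the total charge is at most $4\sum_{t\ge1}(10n/t)^\alpha=O(n^\alpha)$. Summing over letters, each path realizes $O(kn^\alpha)$ types, and Lemma 4 applies. ∎

Letters absent from a sentence can be merged into one. Hence we may take $k\le n+1$, and the depth bound is $O(n^{1+\alpha})$.

**Lower bounds.** Both exponents are attained, already on words.

**Theorem 2.** *For every $n$ there are, over an alphabet of $O(n)$ letters:*

1. *a formula of size $O(n)$ with $\Omega(n^\alpha)$ alternations on some UAR word;*
2. *a sentence of size $O(n)$ that holds in a UAR word, and all of whose UAR tree models have depth $\Omega(n^{1+\alpha})$.*

*These formulas use $\leftrightarrow$. For De Morgan formulas, both statements hold with $1.35$ in place of $\alpha$.*

The recursion needs formulas that can take any prescribed pattern of values. For real $B\ge1$, call $\theta(x)$ *$B$-programmable* if the following holds. Let $w$ be a word containing no letter of $\theta$, and let $f$ be a $0/1$ labelling of its positions with at most $B$ changes. Then letters of $\theta$ can be inserted into $w$ so that $\theta$ agrees with $f$ on the old positions. Moreover, the agreement survives any further insertion of letters that do not occur in $\theta$.

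A labelling of some of the positions extends to all positions without new changes. So formulas with disjoint sets of letters can be programmed one after another, each on whichever positions we choose.

**Lemma 5.** *There are $B$-programmable formulas of size $O(B^s)$, and $B$-programmable De Morgan formulas of size $O(B^{0.74})$.*

*Proof.* We give the first construction here. Appendix B gives the De Morgan variant and bounds the size of both.

For $B$ below a constant $B_0$, use

$$\bigvee_{1\le j\le B+1}\big(\exists y\,(p_j(y)\wedge y<x)\wedge\exists y\,(q_j(y)\wedge x<y)\big),$$

and insert $p_j$ and $q_j$ around the $j$-th run of ones, if there is one.

For larger $B$, put

$$N=\lceil (B+2)/6\rceil,\qquad m=\lceil\log_2N\rceil,\qquad \ell=\lfloor 2m/5\rfloor .$$

Let $\gamma(0),\dots,\gamma(N-1)$ be the start of the reflected Gray code on $m$ bits. These codewords are distinct. From $\gamma(t-1)$ to $\gamma(t)$ only bit $i$ flips, where $2^i$ is the largest power of two dividing $t$. So bit $i$ has at most $b_i=N/2^{i+1}+1/2$ changes, and $b_i\ge1$ for $0\le i<m$.

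Recursively, take a $2N$-programmable formula $h$ and $b_i$-programmable formulas $g_i$, all on disjoint sets of letters. Take also fresh *marker* letters $(d,e,\bar c)$, with $d\in\{U,L\}$, $e\in\{0,1\}$ and $\bar c\in\{0,1\}^\ell$.

Let $U(y)$, $L(y)$ and $H(y)$ be the disjunctions of the marker letters with $d=U$, with $d=L$ and with $e=1$, respectively. For $i<\ell$, let $G_i(y)$ be the disjunction of the marker letters with $\bar c_i=1$. For $i\ge\ell$, let $G_i(y)$ be $g_i(y)$. Define

$$\theta(x)=\exists y\,\Big[\big((U(y)\wedge x<y)\vee(L(y)\wedge y<x)\big)\wedge\big(h(x)\leftrightarrow H(y)\big)\wedge\bigwedge_{i<m}\big(g_i(x)\leftrightarrow G_i(y)\big)\Big].\tag{2}$$

Given $w$ and $f$, cut $w$ into $N$ blocks. Each block consists of six possibly empty intervals $I_1,\dots,I_6$, on which $f$ is $1,0,1,0,1,0$. Insert three markers into block $t$, taking $\bar c$ to be the low $\ell$ bits of $\gamma(t)$:

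$$I_1\;\;(U,0,\bar c)\;\;I_2\;\;I_3\;\;(U,1,\bar c)\;\;I_4\;\;(L,1,\bar c)\;\;I_5\;\;I_6 .$$

Program $h$ to be true on $I_3,I_4,I_5$ and false on $I_1,I_2,I_6$. This takes at most $2N$ changes. Program $g_i$ to equal bit $i$ of $\gamma(t)$ throughout block $t$, including its markers.

A witness for an old position $x$ must now be a marker of the same block with $e=h(x)$. If $h(x)=0$, the only candidate is the first marker, which serves $I_1$ and neither $I_2$ nor $I_6$. If $h(x)=1$, the second marker serves $I_3$, the third serves $I_5$, and neither serves $I_4$. So $\theta$ agrees with $f$. Inserting foreign letters affects none of this. ∎

Equation (1) can be read off this construction. It produces $6N$ changes from subformulas with $2N,N/2,N/4,\dots$ changes. Only the small formulas $g_i$ with $i\ge\ell$ occur twice.

*Proof of Theorem 2.* For part 1, program a $B$-programmable formula to alternate on $a^{B+1}$, with $B=\lceil n^\alpha\rceil$.

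For part 2, let $M=2^m=\Theta(n^\alpha)$. For $0\le i<m$, take an $M/2^i$-programmable formula $c_i$, using disjoint sets of letters. The *value* of a node is the number whose $i$-th bit is the truth value of $c_i$ there. Take fresh letters $a_1,\dots,a_k$. The sentence says:

- any two distinct nodes with letters among $a_1,\dots,a_k$ are comparable;
- some $a_1$-node has value $0$;
- for each $a_1$-node of value $v<M-1$, some $a_1$-node has value $v+1$;
- for $j<k$ and each $a_j$-node, some $a_{j+1}$-node has the same value.

Every model has $kM$ pairwise comparable nodes, and hence depth at least $kM$. We obtain a model from $(a_1\cdots a_k)^M$ by programming the $c_i$ to give value $v$ to the $v$-th factor, counting from $0$.

For the size, put $\mathrm{Eq}_i=\bigwedge_{i\le i'<m}(c_{i'}(x)\leftrightarrow c_{i'}(y))$. The successor relation on values is $\mathrm{Succ}_0$, where $\mathrm{Succ}_m$ is false and

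$$\mathrm{Succ}_i=(\neg c_i(x)\wedge c_i(y)\wedge \mathrm{Eq}_{i+1})\vee(c_i(x)\wedge\neg c_i(y)\wedge\mathrm{Succ}_{i+1}).$$

The last condition needs only one copy of $\mathrm{Eq}_0$, conjoined with $\bigvee_{j<k}(a_j(x)\wedge a_{j+1}(y))$. Thus $c_i$ occurs $O(i+1)$ times, and the size is

$$O\Big(k+\sum_i(i+1)(M/2^i)^s\Big)=O(k+M^s).$$

Take $k=n$.

For De Morgan formulas, use the second half of Lemma 5 and note that $1/0.74>1.35$. Expanding the connectives $\leftrightarrow$ in the $\mathrm{Eq}_i$ costs only a constant factor. ∎

## 4 Alternation and depth over a fixed alphabet

**Trees.** Theorem 2 uses many letters. On trees, side branches can replace them at a logarithmic cost in size.

**Theorem 3.** *Over four letters, and with $\leftrightarrow$ available, there are formulas of size $O(n)$ with $\Omega((n/\log n)^\alpha)$ alternations on some UAR tree. There are also sentences of size $O(n)$ that are satisfiable over four-letter UAR trees, and all of whose tree models have depth $\Omega((n/\log n)^\alpha)$.*

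*Proof.* At every level of the recursion in Lemma 5, replace each of $U(y),L(y),H(y),G_i(y)$ in (2) by a fresh predicate. Regard the letters $p_j,q_j$ of the base case as predicates too. The size does not grow, and the recursive subformulas are now evaluated only at old positions. The same induction realizes any labelling with at most $B$ changes. It does so by placing markers among the old positions, each marker now carrying a set of predicates.

Give the predicates distinct binary names of a common length $O(\log B)$. Build a tree over $\{a,\#,0,1\}$ as follows. Its main path is a root labelled $0$, followed by the old positions, labelled $a$. For each marker, attach a new child labelled $\#$ to the last node of the main path that precedes the marker. Below this child, attach one path for each predicate of the marker, spelling its name.

Replace each predicate $P(y)$ by the statement that $y$ is labelled $\#$ and has a chain of descendants spelling the name of $P$. Reusing the two variables, this takes size $O(\log B)$. It is correct because all names have the same length.

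An old position is an ancestor of a $\#$-node exactly when it precedes the corresponding marker. So we keep the comparisons $x<y$ and replace the comparisons $y<x$ by $\neg(x<y)$.

The resulting formula has size $O(B^s\log B)$ and can be given any pattern with at most $B$ changes on the $a$-nodes. Several such formulas can share one main path if their predicates have different names. The proof of Theorem 2 now applies with $k=1$. ∎

**Words.** No such coding exists on words.

**Theorem 4.** *Fix an alphabet of $k$ letters and $\varepsilon>0$. On UAR words over this alphabet, a formula of size $n$ has $O(n^{1+\varepsilon})$ alternations, and a satisfiable sentence of size $n$ has a model of length $O(n^{1+\varepsilon})$. The constants depend only on $k$ and $\varepsilon$.*

The exponent for length cannot be below $1$, since a sentence of size $O(n)$ can demand $n$ positions.

Given a set of marked positions in a word, call a maximal interval of unmarked positions a *gap*. The following lemma is proved in Appendix C.

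**Lemma 6.** *For all $k$ and $\varepsilon>0$ there is a constant $C$ with the following property. For any formula $\varphi$ and any UAR word over $k$ letters, one can mark at most $C|\varphi|^{1+\varepsilon}$ positions so that equally labelled positions in the same gap have the same $\varphi$-type.*

*Proof of Theorem 4.* If a formula changes between two consecutive $a$-positions, then the closed interval between them contains a mark. Each mark lies in at most two such intervals, which bounds the alternations. The word realizes at most $(k+1)(Cn^{1+\varepsilon}+1)$ types, so Lemma 4 bounds the length. ∎

## 5 Satisfiability with shared subformulas

The bounds above count every occurrence of a subformula. Suppose instead that a sentence comes with a non-recursive list of *abbreviations*. Each names a formula with one free variable, can be applied to either variable, and is counted once in the size.

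**Theorem 5.** *With abbreviations, and with the alphabet part of the input, satisfiability of $\mathrm{FO}^2[V_{ancOf}]$ is EXPSPACE-complete over UAR trees and NEXPTIME-complete over UAR words.*

We use the known results for this logic without the UAR and without abbreviations. Satisfiability is EXPSPACE-complete on finite trees [BBLW13, Theorems 1 and 3] and NEXPTIME-complete on words [EVW02]. In both cases a satisfiable sentence $\varphi$ has a model of depth less than $2^m$, for some $m$ polynomial in $|\varphi|$ ([BBLW13, Lemma 1] and [EVW02]).

*Proof.* For the upper bounds, replace each abbreviation by a fresh predicate with a defining axiom, and add a sentence expressing the UAR for the original letters.

For hardness, take a sentence $\varphi$ over predicates $P_1,\dots,P_r$, without the UAR, and let $m$ be as above. Use letters $a,q_0,\dots,q_{m-1},p_1,\dots,p_r$ and the abbreviations

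$$\mathrm{bit}_j(x)=\exists y\,\Big(y\le x\wedge q_j(y)\wedge\bigwedge_{j<i<m}(\mathrm{bit}_i(x)\leftrightarrow\mathrm{bit}_i(y))\Big),$$

$$\widehat P_l(x)=\exists y\,\Big(y<x\wedge p_l(y)\wedge\bigwedge_{i<m}(\mathrm{bit}_i(x)\leftrightarrow\mathrm{bit}_i(y))\Big).$$

Form $\varphi'$ by relativizing $\varphi$ to $a$, replacing $P_l$ by $\widehat P_l$, and requiring some $a$-node to be above all other $a$-nodes. This has polynomial size. In any model of $\varphi'$, the $a$-nodes labelled by the $\widehat P_l$ form a model of $\varphi$.

Conversely, take a model of $\varphi$ of depth less than $2^m$, with the root at depth $1$. Replace each node at depth $d$ by a path. The path starts with $q_j$, where $2^j$ is the largest power of two dividing $d$. It continues with $p_l$ for each $P_l$ true at the node, and it ends with $a$.

Bit $j$ of $d$ is $1$ exactly when some $d'\le d$ has lowest set bit $j$ and the same higher bits as $d$. By downward induction on $j$, the formula $\mathrm{bit}_j$ therefore gives bit $j$ of $d$ throughout this path. Hence $\widehat P_l$ recovers $P_l$ at the $a$-nodes, and $\varphi'$ holds. Both directions take words to words. ∎

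In particular, $\mathrm{bit}_0$ has size $O(m^2)$ with abbreviations and can have $\Omega(2^m)$ alternations.

## 6 Conclusions

The polynomial alternation and depth bounds of [BBLW13] can be improved to exponents $\alpha$ and $1+\alpha$, and no further when $\leftrightarrow$ is allowed and the alphabet is unrestricted. We leave open the exact exponent for De Morgan formulas, and the logarithmic gap for trees over a fixed alphabet.

The table gives the worst-case bounds for formulas of size $n$ under the UAR, without abbreviations.

| Setting | Alternations | Least depth of a model |
|---|---|---|
| Words or trees, unrestricted alphabet | $\Theta(n^\alpha)$ | $\Theta(n^{1+\alpha})$ |
| The same, De Morgan formulas | $\Omega(n^{1.35})$, $O(n^\alpha)$ | $\Omega(n^{2.35})$, $O(n^{1+\alpha})$ |
| Trees, fixed alphabet of at least four letters | $\Omega((n/\log n)^\alpha)$, $O(n^\alpha)$ | $\Omega((n/\log n)^\alpha)$, $O(n^\alpha)$ |
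| Words, fixed alphabet | $O(n^{1+\varepsilon})$ | $\Omega(n)$, $O(n^{1+\varepsilon})$ |

## Appendix A. Proof of Lemma 3

We bound $B$ by a family of linear inequalities in the $b_u$, and then combine these using Hölder's inequality.

Add three constant coordinates with $b_u=1$, so that $r\ge3$. Order the coordinates so that $b_1\ge\dots\ge b_r$, and extend the sequence by $b_{r+i}=2^{-i}$ for $i\ge1$. Put

$$\kappa=\frac1{2^s-1},\qquad S=\Big(\sum_{u\ge1}b_u^s\Big)^{1/s},\qquad T_c=\sum_{u>c}b_u .$$

The added terms contribute $3+\kappa<5$ to $S^s$. So it suffices to prove $B\le S$.

**Linear inequalities.** For $0\le i\le r$, project the vectors onto coordinates $i+1,\dots,r$. Let $V_i$ be the number of distinct projections. Let $P_i$ be the number of *segments*, meaning maximal intervals on which the projection is constant. The terms after $b_r$ sum to $1$, so $V_i\le P_i\le T_i$.

Dropping a coordinate at most halves the number of projections. Also $V_r=1$, and $T_c=2^{r-c}$ for $c\ge r$. Hence, for $j\le r$,

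$$V_i\le2^{j-i}V_j\quad(i\le j),\qquad\qquad T_c\ge2^{j-c}V_j\quad(c\ge j).\tag{3}$$

We claim that, for $0\le i\le r$,

$$B\le T_0+T_i+(2^{i+1}-2)V_i .\tag{4}$$

Take the maximal runs of zeros of $e$ within each segment, and count their left and right ends. There are at least $B$ ends. They are of three kinds.

- The end is next to a $1$ in the same segment that has a different vector. One of the first $i$ coordinates changes at that step, so there are at most $T_0-T_i$ such ends.
- The end is the left border of a segment that is not the first with its projection, or the right border of a segment that is not the last with its projection. There are at most $2(P_i-V_i)$ such ends.
- Any other left end either follows a $1$ with the same vector, or starts the first segment with its projection. In both cases it is the first zero with its vector; in the former case this uses the excluded pattern $0,1,0$. Symmetrically, any other right end is the last zero with its vector. There are at most $2V_0\le2^{i+1}V_i$ such ends.

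Adding these counts and using $P_i\le T_i$ proves (4).

**Weights.** Put $\omega_u=(S/b_u)^{1-s}$ and $q=s/(1-s)$. Then

$$1\le\omega_1\le\omega_2\le\cdots,\qquad \sum_u\omega_ub_u=S,\qquad\sum_u\omega_u^{-q}=1 .$$

Let $j$ be the number of weights below $2$. Since $s<2/3$, we have $q<2$, so each such weight contributes more than $1/4$ to the last sum. Thus $j\le3\le r$.

We compare $(b_u)$ with the sequence

$$(z_1,z_2,\dots)=\big(2^j,2^{j-1},\dots,2,\ \tfrac12,\tfrac14,\dots\big),$$

whose initial part has $j$ terms. Its tails $Z_c=\sum_{u>c}z_u$ equal $2^{j+1-c}-1$ for $c\le j$, and $2^{j-c}$ for $c\ge j$. Put

$$V=V_j,\qquad E=2^{j+2}-2,\qquad \delta_c=T_c-VZ_c .$$

By (3), $\delta_c\ge0$ for $c\ge j$. For $i\le j$, (3) and (4) give

$$B\le\delta_0+\delta_i+V\big(Z_0+Z_i+2^{j+1}-2^{j+1-i}\big)=\delta_0+\delta_i+VE.\tag{5}$$

Set $\omega_0=1$, and for $c\ge0$ define

$$\lambda_c=\min(\omega_{c+1},2)-\min(\omega_c,2),\qquad\mu_c=\max(\omega_{c+1},2)-\max(\omega_c,2).$$

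These numbers are nonnegative. The $\lambda_c$ vanish for $c>j$ and sum to $1$, and the $\mu_c$ vanish for $c<j$. Moreover $\omega_u=1+\sum_{c<u}(\lambda_c+\mu_c)$.

The series $\sum_u\omega_uz_u$ converges, since its terms are $O(2^{-su})$. Exchanging the order of summation and then using (5), we obtain

$$S-V\sum_u\omega_uz_u=\delta_0+\sum_{c\le j}\lambda_c\delta_c+\sum_{c\ge j}\mu_c\delta_c\;\ge\;\sum_{c\le j}\lambda_c(\delta_0+\delta_c)\;\ge\;B-VE .$$

It remains to show that $\sum_u\omega_uz_u\ge E$. Hölder's inequality gives

$$\sum_uz_u^s\le\Big(\sum_u\omega_uz_u\Big)^s\Big(\sum_u\omega_u^{-q}\Big)^{1-s}=\Big(\sum_u\omega_uz_u\Big)^s .$$

So it is enough to check that

$$\kappa+\sum_{t=1}^j2^{ts}\ \ge\ (2^{j+2}-2)^s\qquad\text{for } j=0,1,2,3 .$$

From $0.665<s<0.666$ we get $2^s>1.5855$ and $\kappa>1.7045$.

- For $j=0$, the left side exceeds $1.70$, and $2^{2/3}<1.59$.
- For $j=1$, the two sides are equal by (1).
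- For $j=2$, the left side exceeds $5.803$, and $14^{0.666}<5.80$.
- For $j=3$, the left side exceeds $9.78$, and $30^{2/3}<9.66$.

Hence $B\le S$. ∎

## Appendix B. Completion of the proof of Lemma 5

**The De Morgan construction.** The base case is unchanged. For larger $B$, put $N=\lceil(B+3)/8\rceil$, and define $m,\ell,\gamma,b_i$ from $N$ as before. Each block now has eight intervals, with values $1,0,\dots,1,0$. The choice of $N$ lets us leave the last interval of the last block empty. Insert four markers into each block:

$$I_1\;(U,0,\bar c)\;I_2\;I_3\;(U,1,\bar c)\;I_4\;(L,1,\bar c)\;I_5\;I_6\;(L,0,\bar c)\;I_7\;I_8 .$$

Program $h$ to be true on $I_3,I_4,I_5$ and false on the other intervals.

Replace each $g_i$ by two $b_i$-programmable formulas $g_i^0$ and $g_i^1$. On block $t$, including its markers, make $g_i^e$ true exactly when bit $i$ of $\gamma(t)$ is $e$, with one exception. On $I_8$, both formulas are false for the bit $i$ that flips from $\gamma(t)$ to $\gamma(t+1)$. Each formula changes at most once per flip of its bit, as required.

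For $i\ge\ell$, take $G_i(y)=g_i^1(y)$. In (2), replace the two kinds of equivalence by

$$h(x)\vee\neg H(y)\qquad\text{and}\qquad(g_i^1(x)\wedge G_i(y))\vee(g_i^0(x)\wedge\neg G_i(y)).$$

A position in $I_8$ now has no witness. Any other old position can use only markers of its own block. Among these positions, the four markers serve exactly $I_1,I_3,I_5,I_7$, respectively. So the formula agrees with $f$.

**Size.** Let $(Q,d,\tau)$ be $(6,1,s)$ for the first construction and $(8,2,0.74)$ for the second. In both cases

$$2^\tau+\frac d{2^\tau-1}\le Q^\tau .\tag{6}$$

For the first construction this is (1). For the second, the left side is below $4.655$ and the right side is above $4.658$.

Let $F(B)$ be the size of the formula constructed for $B$. For $B\ge B_0$,

$$F(B)\le F(2N)+d\sum_{i<m}F(b_i)+d\sum_{\ell\le i<m}F(b_i)+O(m2^\ell).$$

We prove that $F(B)\le K(2B^\tau-\sqrt B)$ for some $K\ge1$, by induction on $\lfloor B\rfloor$. For large $B$, all arguments on the right lie in $[1,B-1]$, and $B/Q\le N\le B/Q+2$.

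By (6) and subadditivity of $t\mapsto t^\tau$,

$$(2N)^\tau+d\sum_{i<m}b_i^\tau\le B^\tau+O(\log B).$$

Keeping only the terms with $i=0$ and $i=1$,

$$\sqrt{2N}+d\sum_{i<m}\sqrt{b_i}\ \ge\ \sqrt{B/Q}\,\Big(\sqrt2+d\big(\tfrac1{\sqrt2}+\tfrac12\big)\Big)\ \ge\ 1.05\sqrt B .$$

Since $2^\ell=\Theta(B^{0.4})$ and $0.6\tau<0.45$, both $\sum_{\ell\le i<m}b_i^\tau$ and $m2^\ell$ are $O(B^{0.45})$. The induction hypothesis therefore gives

$$F(B)\le K\big(2B^\tau-1.05\sqrt B+O(B^{0.45})\big),$$

where the implied constant is independent of $K$ and $B_0$. Choose $B_0$ so that the error term is at most $0.05\sqrt B$ for $B\ge B_0$. Then choose $K$ to cover the base cases. ∎

## Appendix C. Proof of Lemma 6

Fix the word. We define a set $\mathrm{Mk}(\psi)$ of marks for each basic $\psi$, such that equally labelled positions in one gap have the same $\psi$-type. We then show that $|\mathrm{Mk}(\psi)|\le C|\psi|^{1+\varepsilon}$. For a general formula, take the union over its maximal basic subformulas.

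**Construction.** Letter atoms need no marks. For $\psi=\exists y\,\beta$, let $X_\psi$ be the union of the marks of its constituents. Equally labelled positions in one gap of $X_\psi$ have the same vector.

For each vector $\sigma$ occurring in the word, select two positions, when they exist:

- the last position whose vector, taken as that of $y$, makes $\beta$ true when $x$ has vector $\sigma$ and $x<y$;
- the first position whose vector makes $\beta$ true when $x$ has vector $\sigma$ and $y<x$.

A position with vector $\sigma$ satisfies $\psi$ exactly when it is its own witness, or precedes the former position, or follows the latter. Whether it is its own witness depends only on $\sigma$. So we may take $\mathrm{Mk}(\psi)=X_\psi\cup\mathrm{New}(\psi)$, where $\mathrm{New}(\psi)$ consists of the selected positions outside $X_\psi$.

We need two properties of $\mathrm{New}(\psi)$. First, each of its members is the first or last occurrence of its letter in its gap of $X_\psi$. Second,

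$$|\mathrm{New}(\psi)|\le4(k+1)\Big(1+\sum_{\varphi_u\text{ light}}|\mathrm{Mk}(\varphi_u)|\Big).\tag{7}$$

Indeed, if the light constituents have $Y$ marks in total, they take at most $Y+k(Y+1)$ joint values. The heavy constituent at most doubles this number, and each vector selects at most two positions.

**Counting the marks.** We argue by induction on $n=|\psi|$, with $C\ge1$ to be chosen. By (7) and the induction hypothesis, every quantified subformula $\chi$ of $\psi$, including $\psi$ itself, satisfies

$$|\mathrm{New}(\chi)|\le4(k+1)\,C\,\mathrm{lt}(\chi)^{1+\varepsilon}.$$

Process these subformulas bottom-up. Place their new marks one at a time, skipping marks already present. When a mark is placed, it is the first or last occurrence of its letter in the current gap. It therefore splits the gap into two possibly empty parts, at least one of which lacks that letter.

Give each gap a name and a rank, starting with rank $k$ for the whole word. At a split, one part lacking the letter gets a new name and a rank lower by one. The other part keeps the old name and rank. The rank always bounds the number of distinct letters in the gap, so gaps of rank $0$ receive no marks.

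For $1\le i\le k$, let $N_i$ count the marks placed in gaps of rank $i$, and put $N_{k+1}=1$. Exactly $N_{i+1}$ names of rank $i$ are ever used.

While one subformula $\chi$ is processed, a given name receives at most $2k$ marks. This is because its gap lies within one gap of $X_\chi$, which contains at most $2k$ members of $\mathrm{New}(\chi)$. Write $\eta=1/(1+\varepsilon)$. By Lemma 2,

$$\begin{aligned}
N_i&\le4(k+1)\sum_\chi\min\big(N_{i+1},\,C\,\mathrm{lt}(\chi)^{1+\varepsilon}\big)\\
&\le4(k+1)\int_0^\infty\min\big(N_{i+1},\,C(2n/t)^{1+\varepsilon}\big)\,dt\\
&=K\,n\,C^\eta N_{i+1}^{1-\eta},
\end{aligned}$$

where $K=8(k+1)(1+1/\varepsilon)$.

Put $\nu_i=N_i/(Cn^{1+\varepsilon})$. The inequality becomes $\nu_i\le K\nu_{i+1}^{1-\eta}$, and $\nu_{k+1}\le1/C$. Hence

$$\nu_i\le K^kC^{-(1-\eta)^k}\qquad(1\le i\le k).$$

Choose $C$, depending only on $k$ and $\varepsilon$, so that the right side is at most $1/k$. Then $|\mathrm{Mk}(\psi)|=\sum_{i=1}^kN_i\le Cn^{1+\varepsilon}$, which completes the induction. ∎
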